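# Revisits Matter: The Minimax Error of In-Context Environment Recognition in World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A world model can adapt in context by recognizing a stored environment (ER) or by learning the transitions afresh (EL). Wang et al. (2026) bound the ER error by the best matching error plus a remainder. We determine the smallest possible remainder for every coefficient $c\in[1,2]$ on the best matching error. There are three results. (1) We give matching upper and lower bounds in the numbers of state-action pairs, observations and stored environments, at every context length. The rate depends on how often the context revisits a state-action pair, and it has a regime that unconditional hypothesis selection lacks. (2) In that regime we identify the exact limit of the remainder, which is a staircase in the context length. (3) The cost of lowering the coefficient from $2$ to $c$ scales as $(2-c)^{5/2}$ until it saturates at order $(2-c)^2$.

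## 1 Introduction

A world model placed in an unfamiliar environment has two sources of information: the environments stored during training, and the transitions in its context. Wang et al. (2026) call the corresponding mechanisms environment recognition and environment learning. For a training set $\mathcal E$ and a context of length $T$, their Theorem 1 states

$$\mathrm{TV}(\hat p_{ER},p)\le \min_{e\in\mathcal E}\mathrm{TV}(p_e,p)+\frac{\alpha(|\mathcal E|-1)}{3\sqrt T},\qquad \mathrm{TV}(\hat p_{EL},p)\le\sqrt{\frac{2|O||S||A|\log(4|O|/\delta)}{T}}. \tag{1}$$

Here $\alpha$ measures how unevenly the stored models differ across state-action pairs. The first remainder is also capped by the diameter of $\mathcal E$. The second bound holds with probability $1-\delta$ once $T>4|S|^2|A|^2\log(4|S||A|/\delta)$.

The comparison between the mechanisms depends on the coefficient of the best matching error. Results on hypothesis selection show that coefficient $2$ allows a remainder of order $\sqrt{\log|\mathcal E|/T}$. They also show that no smaller coefficient allows a remainder independent of the size of the environment. Thus the first inequality in (1) cannot hold in general.

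We find what replaces it, for all coefficients between $1$ and $2$. The answer is not a function of the product $|O||S||A|$, because a few repeated visits to the same state-action pair can support recognition long before learning is possible.

## 2 Related Work

### 2.1 In-Context Learning and Hypothesis Selection

The distinction between recognition and learning appears in Pan et al. (2023) for language models and in Wang et al. (2026) for world models. With a single state-action pair, recognition is hypothesis selection.

Yatracos (1985) obtained coefficient $3$. Bousquet et al. (2019, 2021) obtained coefficient $2$, and Kale et al. (2026) and Aamand et al. (2026b) did so with the optimal sample size. Mixtures of $N$ candidates achieve $3-2/N$ (Aamand et al., 2026a). Below $2$, Chan et al. (2014) showed that $\Omega(\sqrt K)$ samples are needed on $K$ letters. Our subject is this last range, for conditional models. The endpoint $c=2$ is included only for completeness.

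### 2.2 Distance Estimation and Moment Matching

Jiao et al. (2018) and Hao and Orlitsky (2019) estimate the distance to a known distribution with error $\sqrt{K/(T\log T)}$ when $\log T\asymp\log K$. This gives coefficient $1$ for libraries that are not too large, but it gives nothing when $T\ll K/\log K$. Tian et al. (2017) and Vinayak et al. (2019) show how the number of trials per individual limits the recovery of a population of parameters. A similar effect governs our rate.

Our upper bounds use polynomial and Fourier approximation, as in this literature. They also use the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), and an information bound in the style of Russo and Zou (2016). Our lower bounds use moment matching (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016) and its connection with collisions (Raskhodnikova et al., 2009). The main additions are the inequality in Lemma 2, the priors in Lemma 5, and their transfer to conditional models.

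## 3 Methodologies

A *query* is a state-action pair $q\in S\times A$. An *environment* is a kernel $p(o\mid q)$ from queries to observations. The *library* consists of known environments $p_e$, $e\in\mathcal E$. Write

$$Q=|S||A|,\qquad K=Q|O|,\qquad N=|\mathcal E|,$$

with $|O|\ge2$ and $N\ge2$. The error and the best matching error are

$$\mathrm{TV}(p,p')=\frac1Q\sum_q\frac12\sum_o|p(o\mid q)-p'(o\mid q)|,\qquad \beta(p)=\min_e\mathrm{TV}(p_e,p).$$

### 3.1 Environment Recognition (ER)

A *predictor* maps a context $C_T$ to a kernel $\hat p$. It is an *ER predictor* if $\hat p(\cdot\mid q)=\sum_e w_e(q,C_T)\,p_e(\cdot\mid q)$ for some probability weights $w_e$. The best remainder available with coefficient $c$ is

$$R_c=\sup_{\text{libraries of size }N}\ \inf_{\hat p}\ \sup_p\ \big\{\mathbb E\,\mathrm{TV}(\hat p,p)-c\,\beta(p)\big\}.$$

The infimum is over all predictors, so lower bounds on $R_c$ apply to every architecture.

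### 3.2 Environment Learning (EL)

The EL predictor returns the empirical conditional frequencies, with an arbitrary answer at unvisited queries. Let $P$ and $\hat P$ be the true and empirical laws of $(q,o)$. The classical bound

$$\mathbb E\,\mathrm{TV}(\hat p_{EL},p)\le\mathbb E\|\hat P-P\|_1\le\sqrt{K/T} \tag{2}$$

holds for every $T$. We use it as the benchmark.

### 3.3 Theoretical Analyses of ER and EL

We keep the assumptions of Wang et al. (2026): the spaces are finite, states are identified exactly, and the context has $T$ independent transitions with uniform queries. Set

$$\eta=2-c,\qquad \nu=T/Q,\qquad L=\min\{K,\log N\},\qquad m=\log(\mathrm eK/L).$$

Thus $\nu$ is the mean number of visits per query. Define

$$d=\begin{cases}\sqrt{\nu m}&\text{if }\nu\ge m,\\[2pt] m/\log(\mathrm em/\nu)&\text{if }\nu<m,\end{cases}\qquad\qquad \Psi(x)=\min\Big\{\eta^2,\ \eta^{5/2}\Big(\frac{\sqrt{|O|}}{x}+\frac{|O|}{x^2}\Big)\Big\}.$$

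**Theorem 1.** *For every $c\in[1,2]$ and all $Q,|O|,N,T$,*

$$R_c\ \asymp\ \underbrace{\min\{1,\sqrt{L/T}\}}_{\text{Recognition Error}}\ +\ \underbrace{\Psi(d)}_{\text{Revisit Error}},$$

*with constants depending only on $c$. For fixed $c<2$, an ER predictor attains this order. There is an absolute constant $C_0$ such that, when $c<2$ and $\min\{m,d\}\ge C_0\log(\mathrm e/\eta)$, the constants in the estimate of $R_c$ are absolute.*

When most queries are unvisited, we can identify the limit exactly. Consider random pairs $(a,p)$ of distributions on $O$, where $a$ takes finitely many values. Given the pair, draw $o_1,\dots,o_D$ independently from $p$. Define

$$r_c(D)=\sup\Big\{\min_x\mathbb E\,\mathrm{TV}(x,p)-c\,\mathbb E\,\mathrm{TV}(a,p)\ :\ a\text{ is independent of }(o_1,\dots,o_D)\Big\},$$

where $x$ ranges over distributions on $O$.

**Theorem 2.** *Fix $O$, $c\in[1,2)$ and an integer $D\ge1$. Put $T_D=Q^{1-1/D}(\log N)^{1/D}$. If $N\to\infty$, $T/T_D\to\infty$ and $T/T_{D+1}\to0$, then*

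$$R_c\to r_c(D).$$

*Moreover, $r_c(D)\asymp\Psi(D)$ with absolute constants for $D\ge C_0\log(\mathrm e/\eta)$.*

The proofs are in Appendices A and B. We draw four consequences.

(1) **Environment complexity limits ER as well as EL.** The optimal bound with coefficient one is

$$\mathbb E\,\mathrm{TV}(\hat p_{ER},p)\le\beta(p)+C\big(\sqrt{L/T}+\sqrt{|O|}/d\big).$$

For $Q=1$ and $N=2$, the constant $\alpha$ in (1) equals $1$, whereas $R_1\asymp\min\{1,\sqrt{|O|/(T\log|O|)}\}$. So no predictor satisfies the first bound of (1) for all alphabets.

(2) **With frequent revisits, ER saves only a logarithm.** If $\nu\ge m$, then $\sqrt{|O|}/d=\sqrt{K/(Tm)}$. For any fixed $c<2$, the library reduces the required context length by a factor of order $m$ relative to (2).

(3) **With rare revisits, ER saves a power and emerges in steps.** Fix $O$ and $N$, and let $T=Q^\gamma$ with $0<\gamma<1$. For large $Q$,

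$$R_1\asymp\min\{1,(1-\gamma)\sqrt{|O|}\}.$$

A small remainder $\varepsilon$ therefore takes $Q^{1-\Theta(\varepsilon/\sqrt{|O|})}$ transitions. At that length almost every query is still unvisited. For growing libraries, Theorem 2 shows that the remainder is asymptotically constant between consecutive lengths $T_D$. Infinitely many of the steps are strict, since $r_c(D)$ is positive and tends to zero.

(4) **The transition at $c=2$ has exponent $5/2$.** In the range where the constants are absolute and $T\ge Km$, the revisit error is of order $(2-c)^{5/2}\sqrt{K/(Tm)}$.

## 4 Conclusions and Limitations

**Conclusions:** For each $c\in[1,2]$, the optimal remainder is determined up to constants in all four size parameters. The advantage of recognition over learning is logarithmic when queries are revisited often, and can be polynomial when they are revisited rarely.

**Limitations:** The bounds are in expectation and assume independent uniform queries. The predictors come from a minimax argument, and we make no claim about efficient computation or trained networks. The uniform dependence on $c$ remains open when $\min\{m,d\}<C_0\log(\mathrm e/\eta)$. The lower bounds range over all kernels. Every kernel arises from a POMDP on $S$ if $|O|\le|S|$ or $Q=1$, and otherwise POMDP structure may allow smaller errors.

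## A Assumptions and Proofs for Theorem 1

The assumptions are those of Section 3.3. Constants $C$, and those in $\lesssim$ and $\asymp$, are absolute unless stated otherwise. We use three classical facts (Boas, 1954; DeVore and Lorentz, 1993).

- **Bernstein.** An integrable entire function $k$ of exponential type $B$ satisfies $\|k^{(j)}\|_1\le B^j\|k\|_1$.
- **Jackson.** For each $n\ge1$, the circle carries an even probability density that is a trigonometric polynomial of degree at most $n$ and has first absolute moment $O(1/n)$.
- **Bernstein–Walsh.** Let $R$ be a polynomial of degree at most $n$, bounded by $1$ on $[x_0,x_1]$. Then $|R(z)|\le\mathrm e^{ns}$ whenever $s\ge0$ and $|z-x_0|+|z-x_1|\le(x_1-x_0)\cosh s$.

### A.1 Test Functions

Let $I$ be $[0,\infty)$ or $[0,1]$. A class $\mathcal F$ of $C^1$ functions on $I$ has *bandwidth $B$* if it is closed under negation, contains the identity, and satisfies the following with absolute constants $C$ and $c_0\in(0,1]$.

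- **(T1)** For each $a\in I$, some $F\in\mathcal F$ satisfies $\big|F(\theta)-|\theta-a|\big|\le C\sqrt\theta/B$ on $I$.
- **(T2)** For each $\mu\in I$ and $r\ge\sqrt\mu/B+1/B^2$, some $F\in\mathcal F$ satisfies $F(\mu)=0$ and $c_0w\le F'\le w$, where $w(\theta)=\min\{1,(\theta-\mu)^2/r^2\}$.

Let $\mathcal F_B$ consist of the functions on $[0,\infty)$ with $F'(\theta)=G(\sqrt{2\theta})$, where $G$ is even and $\|G^{(j)}\|_\infty\le B^j$ for all $j\ge0$. Let $\mathcal P_D$ consist of the polynomials of degree at most $D$ with $|F'|\le1$ on $[0,1]$.

**Lemma 1.** *$\mathcal F_B$ has bandwidth $B$. For $D\ge3$, $\mathcal P_D$ has bandwidth $D$.*

*Proof.* For $\mathcal F_B$, write $\theta=u^2/2$ with $u\ge0$. For $\mathcal P_D$, write $\theta=2\sin^2u$ with $u\in[0,\pi/4]$. In the latter case an even trigonometric polynomial in $2u$ is a polynomial in $\theta$ of the same degree. If $v$ corresponds to $\mu$, then in both cases

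$$u\asymp\sqrt\theta,\qquad 0\le d\theta/du\lesssim u,\qquad|\theta-\mu|\asymp|u-v|(u+v).$$

Write $B=D$ in the polynomial case.

For (T1), let $H(u)=\operatorname{sign}(\theta(u)-a)$ for real $u$, and let $G=H*k$. In the first case, $k$ is the density proportional to $(\sin(Bu/4)/u)^4$. In the second, it is a Jackson kernel of degree at most $D-1$ in $2u$. The function $F$ with $F(0)=a$ and $F'(\theta(u))=G(u)$ belongs to the class. The variation of $H$ is at most $4$, on the line or on one period, so $\|G-H\|_1\lesssim1/B$. Integrating $G-H$ against $d\theta$ gives (T1).

For (T2), take $G(u)=g(u-v)g(u+v)$, where in the two cases

$$g(s)=\int_0^1\sin^2(\omega bs/4)\,d\omega\quad(0<b\le B),\qquad g(s)=\frac1b\sum_{j=1}^b\sin^2(js)\quad\Big(1\le b\le\frac{D-1}2\Big).$$

This $G$ is an admissible derivative, by Leibniz's rule or by counting degrees. Also $g(s)\asymp\min\{1,b^2s^2\}$, for all $s$ in the first case and for $|s|\le\pi/2$ in the second.

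Put $r_b=\sqrt\mu/b+1/b^2$, $x=b|u-v|$ and $x'=b(u+v)$. Then

$$|\theta-\mu|/r_b\asymp xx'/(1+bv),\qquad \max\{x,bv\}\le x'\le x+2bv.$$

If $x\ge1$, then $G\asymp1$ and $|\theta-\mu|/r_b\gtrsim1$. If $x<1$, then $|\theta-\mu|/r_b\asymp x\min\{1,x'\}\asymp\sqrt G$. Hence $G\asymp\min\{1,(\theta-\mu)^2/r_b^2\}$.

Choose $b$ with $r_b\asymp r$, multiply $G$ by a small constant, and integrate from $\mu$. Such a $b$ exists except possibly in the polynomial case with $r>r_1\ge1$. There we take $F'=(\theta-\mu)^2/r^2$. ∎

### A.2 An Inequality for One Coordinate

Let $e$ be a random label with finitely many values, let $a_e\in I$, and let $\theta\in I$ be a bounded random variable. Write $\pi$ for the law of $\theta$ and $\pi_e$ for its law given $e$, and write $\pi F=\int F\,d\pi$. For a class $\mathcal F$ of bandwidth $B$, put

$$\mu=\mathbb E\theta,\qquad\rho=\sqrt\mu/B+1/B^2,\qquad\xi_e=\sup_{F\in\mathcal F}|\pi_eF-\pi F|.$$

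**Lemma 2.** *There is $t=t(\eta)\in[0,1]$, with $t(1)=1$, such that*

$$\mathbb E\big|\theta-(1-t)\mu-t\,\mathbb Ea_e\big|\le c\,\mathbb E|\theta-a_e|+C\eta^{5/2}\rho+2\,\mathbb E\xi_e.$$

*Proof.* Let $\eta_0$ be a small absolute constant. If $\eta>\eta_0$, take $t=1$. By (T1),

$$\pi|\theta-a_e|\le\pi_e|\theta-a_e|+\xi_e+C(\pi\sqrt\theta+\pi_e\sqrt\theta)/B.$$

Averaging over $e$ and applying Jensen's inequality proves this case.

Now let $\eta\le\eta_0$ and $t=4\eta$. Put $y=\theta-\mu$ and $\alpha_e=a_e-\mu$. Let $s_e=\pm1$ be the sign of $\alpha_e$, chosen arbitrarily at zero. Define

$$U_e=\min\{(|\alpha_e|-s_ey)_+,|\alpha_e|\},\qquad V_e=(s_ey-|\alpha_e|)_+,\qquad\gamma_e=\pi_e(U_e+V_e)+\xi_e.$$

Checking the three intervals cut out by $0$ and $\alpha_e$ gives

$$|y|=2|y-\alpha_e|+s_ey-2(U_e+V_e),\qquad|y-\alpha_e|=|\alpha_e|-s_ey+2V_e.$$

Since $|\pi_ey|\le\xi_e$ and $\eta\le1/2$, it follows that

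$$\pi_e|y|-c\,\pi_e|y-\alpha_e|\le\eta|\alpha_e|-\gamma_e+2\xi_e. \tag{3}$$

Let $\delta(e,f)=\pi_e(|y-t\alpha_f|-|y|)$. We claim that, for an absolute $C_1$ and all labels $e,f$,

$$\delta(e,f)+\delta(f,e)+\eta(|\alpha_e|+|\alpha_f|)\le\gamma_e+\gamma_f+3C_1t^{5/2}\rho. \tag{4}$$

The lemma follows by averaging (3) and (4) over independent copies $e,f$ and applying Jensen's inequality in $\alpha_f$.

To prove (4), exchange the labels and reflect $y$ so that $\alpha:=\alpha_e\ge|\alpha_f|$. The bounds in (T2) are unchanged under $F(y)\mapsto-F(-y)$. The left side of (4) is at most $3t\alpha$. So we may assume $t>0$ and

$$\gamma_e+\gamma_f\le3t\alpha,\qquad\alpha>C_1t^{3/2}\rho. \tag{5}$$

*Step 1: $\alpha_f\ge100t\alpha$.* Suppose not. Put

$$c_2=c_0/3,\qquad x_0=(c_2/4)^{3/4},\qquad r=\max\{\rho,\alpha/x_0\},\qquad x=\alpha/r,\qquad\kappa=c_2x^{2/3}.$$

Take $F$ from (T2), viewed as a function of $y$. It is nondecreasing and $1$-Lipschitz, and

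$$c_2|y|\min\{1,y^2/r^2\}\le|F(y)|\le|y|^3/r^2.$$

For $y<0$, the quantity $F(y)-\kappa y$ is nonpositive if $|y|\ge rx^{1/3}$. Otherwise it is at most $\kappa rx^{1/3}\le\alpha=U_e$. Using monotonicity on $[0,\alpha]$ and the Lipschitz bound beyond $\alpha$, we obtain for all $y$

$$F(y)-\kappa y\le F(\alpha)-\kappa\alpha+2(U_e+V_e).$$

Hence $\pi_eF\le\alpha x^2-\kappa\alpha+2\gamma_e$.

If $s_f=1$, then $F(y)\ge y-y_+\ge y-\alpha_f-V_f$. If $s_f=-1$, then $F(y)\ge F(\alpha_f)-V_f\ge-\alpha x^2-V_f$. In both cases

$$\pi_fF\ge-100t\alpha-\alpha x^2-\gamma_f.$$

On the other hand, $\pi_fF-\pi_eF\le\xi_e+\xi_f\le\gamma_e+\gamma_f$. Together with (5), these bounds give

$$c_2x^{2/3}\le2x^2+109t.$$

Since $x\le x_0$, we have $2x^2\le c_2x^{2/3}/2$. Therefore $x\le C_1t^{3/2}$ with $C_1=(218/c_2)^{3/2}$. But $x=\min\{\alpha/\rho,x_0\}$, which contradicts (5) when $\eta_0$ is small.

*Step 2: conclusion.* On $\{y<t\alpha\}$, Step 1 gives $U_f\ge99t\alpha$. This event therefore has $\pi_f$-probability at most $3/99$, and so $\delta(f,e)\le-t\alpha/2$.

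On $\{y<t\alpha_f\}$ we have $U_e\ge\alpha/2$. This event has $\pi_e$-probability at most $6t\le1/2$, and so $\delta(e,f)\le0$. The left side of (4) is thus at most $-t\alpha/2+2\eta\alpha=0$. ∎

**Lemma 3.** *Take $\mathcal F=\mathcal F_B$, and let $X\sim\mathrm{Poi}(\theta)$ given $(e,\theta)$. Then*

$$\mathbb E\xi_e\le2\mathrm e^{B^2/2}\sqrt{\operatorname{Var}(X)\,I(e;X)}.$$

*Proof.* We first construct a Lipschitz unbiased estimator for each $F\in\mathcal F_B$. Set $\tilde G=\sum_j(-1/2)^jG^{(2j)}/j!$. This function is even and bounded by $\mathrm e^{B^2/2}$. For a standard normal $Z$, Taylor expansion gives the absolutely convergent series

$$\mathbb E\tilde G(u+Z)=\sum_{i,j}\frac{(-1)^j\,G^{(2i+2j)}(u)}{2^{i+j}\,i!\,j!}=G(u).$$

For fixed $\theta$, the variables $(\sqrt{2\theta}+Z)^2$ and $\chi^2_{2X+1}$ have the same law. Indeed, both have Laplace transform $(1+2s)^{-1/2}\exp(-2s\theta/(1+2s))$. Thus $\psi(x)=\mathbb E\tilde G\big(\sqrt{\chi^2_{2x+1}}\big)$ satisfies $\mathbb E_\theta\psi(X)=F'(\theta)$.

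Put $\phi(x)=F(0)+\sum_{i<x}\psi(i)$. Since $\frac{d}{d\theta}\mathbb E_\theta\phi(X)=\mathbb E_\theta\psi(X)$, the estimator $\phi(X)$ is unbiased for $F(\theta)$. Its linear interpolation is $\mathrm e^{B^2/2}$-Lipschitz.

Choose any $F_e\in\mathcal F_B$, with estimators $\phi_e$, and let $f(e,x)=\phi_e(x)-\phi_e(\mathbb EX)$. Let $P$ be the law of $(e,X)$ and $P'$ the product of its marginals. By Cauchy–Schwarz,

$$\mathbb E(\pi_eF_e-\pi F_e)=\sum f\,(P-P')\le\Big(2\sum f^2(P+P')\Big)^{1/2}\Big(\sum(\sqrt P-\sqrt{P'})^2\Big)^{1/2}.$$

The first factor is at most $2\mathrm e^{B^2/2}\sqrt{\operatorname{Var}X}$. The second is at most $\sqrt{\mathrm{KL}(P\|P')}=\sqrt{I(e;X)}$. ∎

### A.3 Proof of the Upper Bound

**Lemma 4.** *Let $B>0$, let $D\ge3$ be an integer, and put $P_D=\Pr(\mathrm{Poi}(\nu/2)\ge D)$. Then*

$$R_c\lesssim\eta^{5/2}\Big(\frac{\sqrt{K/T}}{B}+\frac{K}{TB^2}\Big)+\mathrm e^{B^2/2}\sqrt{\frac{\log N}T}, \tag{6}$$

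$$R_c\le\frac{\eta^2}4+C\sqrt{\frac{\log N}T}, \tag{7}$$

$$R_c\lesssim\eta^{5/2}\Big(\frac{\sqrt{|O|}}D+\frac{|O|}{D^2}\Big)+12^D\sqrt{\frac{\log N}{QP_D}}. \tag{8}$$

*For $c=1$, ER predictors attain (6) and (8).*

*Proof.* Fix a library. The predictors form a compact convex set, as do the ER predictors, and the risk is continuous and convex in the predictor. By the minimax theorem (Fan, 1953), the minimax risk is the supremum of the Bayes risks over finitely supported priors on $p$. Fix such a prior, and let $e$ be a best match for $p$. Auxiliary randomness is allowed, because averaging over it does not increase the risk.

Use only the first $\mathrm{Poi}(n)$ transitions, where $n=T/2$. The context runs out with probability at most $\mathrm e^{-T/6}$, and in that case we return a library member. This cost is absorbed in each bound, since $QP_D\le T$.

The counts of the cells $k=(q,o)$ are now independent Poisson variables with means $\theta_k=np(o\mid q)/Q$. Put $a_{e,k}=np_e(o\mid q)/Q$. Then $\sum_k\theta_k=\sum_ka_{e,k}=n$ and $\beta(p)=\|\theta-a_e\|_1/(2n)$.

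**Proof of (6).** Thin each count into independent batches $X_{k,j}\sim\mathrm{Poi}(2^{-j-1}\theta_k)$, $j\ge0$. Reveal all $X_{k,0}$. Then repeat the following $K$ times: choose a uniform cell and reveal its next batch.

Let $W_i$ be the record after $i$ steps, and let $X'_k$ be the next unrevealed batch of cell $k$ at that time. By the chain rule,

$$\sum_{i=0}^{K-1}\frac1K\sum_kI(e;X'_k\mid W_i)\le\log N.$$

Fix $i$ for which the inner sum is at most $\log N$, and write $W=W_i$.

Given $(W,e,\theta)$, the batch $X'_k$ has law $\mathrm{Poi}(\tau_k\theta_k)$. The factor $\tau_k$ depends only on the chosen cells, and $\mathbb E\tau_k^{-1}=4(1+1/K)^i\le4\mathrm e$. Put

$$\mu_k=\mathbb E[\theta_k\mid W],\qquad\sigma_k^2=\tau_k^{-2}\operatorname{Var}(X'_k\mid W)=\operatorname{Var}(\theta_k\mid W)+\mu_k/\tau_k.$$

We have $\mathbb E\operatorname{Var}(\theta_k\mid W)\le\mathbb E(\theta_k-2X_{k,0})^2=2\mathbb E\theta_k$. Hence $\sum_k\mathbb E\sigma_k^2\le13n$.

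Predict with the kernel $(1-t)\mathbb E[p\mid W]+t\,\mathbb E[p_e\mid W]$. Conditionally on $W$, apply Lemmas 2 and 3 to $\tau_k\theta_k$ and $\tau_ka_{e,k}$, and divide by $\tau_k$. By Cauchy–Schwarz,

$$\sum_k\mathbb E\frac{\rho_k}{\tau_k}\lesssim\frac{\sqrt{nK}}B+\frac K{B^2},\qquad\sum_k\mathbb E\frac{\xi_{e,k}}{\tau_k}\le2\mathrm e^{B^2/2}\sqrt{13n\log N}. \tag{9}$$

Summing over cells and dividing by $2n$ gives (6).

**Proof of (7).** Predict with $\hat p=\mathbb E[p\mid W]$. Put

$$\bar\theta_k=\mathbb E[\theta_k\mid e,W],\qquad u_k=\mathbb E[\min\{\theta_k,a_{e,k}\}\mid e,W].$$

Since $u_k\le\min\{\bar\theta_k,a_{e,k}\}$, we have, with $0/0=0$,

$$\min\{\theta_k,\mu_k\}\ge\frac{u_k}{a_{e,k}}\min\{\theta_k,a_{e,k}\}-|\bar\theta_k-\mu_k|.$$

Let $x=\mathbb E[\beta(p)\mid e,W]$, so that $\sum_ku_k=n(1-x)$. Cauchy–Schwarz gives $\sum_ku_k^2/a_{e,k}\ge n(1-x)^2$. Therefore

$$\mathbb E[\mathrm{TV}(\hat p,p)\mid e,W]\le2x-x^2+\frac1n\sum_k|\bar\theta_k-\mu_k|.$$

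Now use $2x-x^2\le cx+\eta^2/4$ and $|\bar\theta_k-\mu_k|\le\xi_{e,k}/\tau_k$, together with (9) for $B=1$.

**Proof of (8).** Order the queries. Let $Y_q$ be the first $D$ observations at $q$, or a blank if there are fewer. Put $W_q=(Y_{q'})_{q'<q}$. The visit counts are independent of each other and of $p$. So, writing $o_{1:D}$ for $D$ fresh draws from $p(\cdot\mid q)$,

$$P_D\sum_qI(e;o_{1:D}\mid W_q)=\sum_qI(e;Y_q\mid W_q)\le\log N. \tag{10}$$

At query $q$, predict $(1-t)\mathbb E[p(\cdot\mid q)\mid W_q]+t\,\mathbb E[p_e(\cdot\mid q)\mid W_q]$. Conditionally on $W_q$, apply Lemma 2 with $\mathcal P_D$ to each $p(o\mid q)$. The terms $\rho$ sum over $o$ to at most $\sqrt{|O|}/D+|O|/D^2$.

For $F\in\mathcal P_D$, Bernstein–Walsh gives $|F'|\le6^D$ on the unit disc. So every nonconstant coefficient of $F$ is at most $6^D$ in absolute value. The $j$th moment of $p(o\mid q)$ is the probability that $o_1=\dots=o_j=o$, and these events are disjoint for different $o$. Consequently

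$$\sum_o\xi_{e,o}\le D\,6^D\,\big\|\mathrm{Law}(o_{1:D}\mid e,W_q)-\mathrm{Law}(o_{1:D}\mid W_q)\big\|_1.$$

Pinsker's inequality, Jensen's inequality and (10) give (8).

When $c=1$ we have $t=1$, so the predictors used for (6) and (8) are ER predictors. ∎

**Choice of parameters.** If $\log N>K$, return the library member closest to $\hat p_{EL}$. By (2), its remainder is at most $2\sqrt{L/T}$. So assume $L=\log N=K\mathrm e^{1-m}$.

First suppose that either $\eta=1$ or $\min\{m,d\}\ge C_0\log(\mathrm e/\eta)$. For large $C_0$, both cases give $\mathrm e^{-m/4}\lesssim\eta^{5/2}/m$.

- If $\nu\ge m$, use (6) with $B^2=m/2$. Its last term is $O(\mathrm e^{-m/4}\sqrt{K/T})$, which is $O(\eta^{5/2}\sqrt{|O|}/d)$.
- If $\nu<m$, put $y=\log(\mathrm em/\nu)$ and $D=\lfloor d/16\rfloor$. The case $D<3$ occurs only for $\eta=1$, and then $\Psi(d)\gtrsim1$. Otherwise $P_D\ge\min\{1/2,(\nu/(2\mathrm eD))^D\}\ge\mathrm e^{-2yD}$. The last term of (8) is then at most $\mathrm e^{4yD}\sqrt{L/Q}\lesssim\mathrm e^{-m/4}\sqrt{|O|}$. Since $d\le m$, this is $O(\eta^{5/2}\sqrt{|O|}/d)$.

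In both cases the first term is $O(\eta^{5/2}(\sqrt{|O|}/d+|O|/d^2))$. Combining this with (7) and $R_c\le1$ proves the upper bound with absolute constants.

For $c=1$ the bound (7) is not needed, so an ER predictor suffices. For any fixed $c<2$, the same predictor gives the claimed order with an extra factor of at most $\eta^{-5/2}$. For $c=2$, use (7). ∎

### A.4 Priors for the Lower Bound

Throughout this subsection, $0<\eta\le1$ and $\varepsilon=1/20$.

**Lemma 5.** *Let $\lambda>0$, let $n\ge1$ be an integer, and put $\rho=\sqrt{\lambda/n}+1/n$. There are a number $a\le\lambda$ with $a\asymp\eta\min\{\lambda,\sqrt\eta\,\rho\}$, and compactly supported laws $\Pi_\pm$ on $[\lambda/2,\infty)^2$, with the following properties. Here $z_\pm=(\lambda\pm a,\lambda\mp a)$, and $X$ is a pair of independent Poisson counts with means $z$.*

1. *Under $\Pi_\pm$, $\ \mathbb E\|z-z_\pm\|_1\le(2+\varepsilon\eta)a$ and $\mathbb E|z_1+z_2-2\lambda|\le\varepsilon\eta a$.*
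2. *Under $(\Pi_++\Pi_-)/2$, every estimator satisfies $\mathbb E\|z-\hat z(X)\|_1\ge(4-\eta-\varepsilon\eta)a$.*
3. *The laws of $X$ under $\Pi_+$ and $\Pi_-$ are within $\mathrm e^{-n}$ in total variation.*

*Proof.* Let $c_1$ be a small absolute constant, and put

$$b=c_1\min\{\lambda,\sqrt\eta\,\rho\},\qquad r=\eta/4,\qquad a=rb/(1-r).$$

Then $a\le\eta b/3$ and $b\le2c_1\sqrt\lambda$. Let $\pi_+=(1-r)\delta_a+r\delta_{-b}$, and let $\pi_-$ be its reflection. The two laws have mean zero and equal second moments. They also satisfy

$$\pi_\pm|y\mp a|=a,\qquad\pi_\pm|y|=2(1-r)a.$$

We identify $y$ with $z=(\lambda+y,\lambda-y)$. The plan is to match higher moments by a small correction.

*Step 1: a polynomial bound.* Put $V=\sqrt{\lambda n}+n$, $U=\min\{\lambda/2,V\}$ and $J=[\lambda-U,\lambda+V]$. For complex $|\zeta|\le2\rho$,

$$|U+\zeta|+|V-\zeta|-U-V\le\min\{2|\zeta|,|\zeta|^2/U\}\le32V/n^2.$$

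For the last inequality, use $\rho\le2/n$ if $\lambda\le1/n$. Otherwise use $\rho^2\le4\lambda/n$ and $UV\ge\lambda n/2$.

Let $R_1$ be a polynomial of degree at most $100n$, and let $M=\max_J|R_1|$. Bernstein–Walsh and Cauchy's estimate give an absolute $C_2\ge1$ with

$$|R_1|\le C_2M,\qquad|R_1'|\le C_2M/\rho\qquad\text{on the disc }|z-\lambda|\le\rho.$$

Now suppose $R$ has degree at most $100n$ and $|R(x)|\le H+|x-\lambda|$ on $J$, where $H\ge\rho$. Take $R_1=(R-R(\lambda))/(z-\lambda)$ and $\delta=\rho/(4C_2)$. At points of $J$ at distance at least $\delta$ from $\lambda$, we have $|R_1|\le1+2H/\delta$. At the remaining points, $R_1$ differs from $R_1(\lambda+\delta)$ by at most $M/2$. Hence $M\lesssim H/\rho$, and $|R|\lesssim H$ on the disc.

Put $\omega(z)=\rho+|z_1-\lambda|+|z_2-\lambda|$. Apply the last bound in each variable in turn. It shows that a bivariate polynomial $R$ of degree at most $100n$ with $|R|\le\omega$ on $J^2$ is $O(\rho)$ on the product of the two discs.

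*Step 2: the correction.* For such an $R$, Cauchy's estimate bounds the third derivative of $y\mapsto R(\lambda+y,\lambda-y)$ by $C/\rho^2$ on $[-b,b]$. Taylor's formula then gives

$$\Big|\int R\,d(\pi_+-\pi_-)\Big|\le Cab^2/\rho^2\le Cc_1^2\eta a.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\kappa$ on $J^2$ that agrees with $\pi_+-\pi_-$ on polynomials of degree at most $100n$ and satisfies $\int\omega\,d|\kappa|\le Cc_1^2\eta a$. Its positive and negative parts have a common mass $m_0\le Cc_1^2\eta a/\rho$. Define

$$\Pi_\pm=(\pi_\pm+\kappa^\mp)/(1+m_0).$$

These laws have equal moments up to degree $100n$. Since $2a\le\rho$, both $\|z-z_\pm\|_1$ and $|z_1+z_2-2\lambda|$ are at most $\omega(z)$. Property 1 follows for small $c_1$.

*Step 3: property 2.* Let $\bar\pi=(\pi_++\pi_-)/2$, and let $l_y$ be the likelihood ratio of $X$ under $y$ against $y=0$. For $|y|\le b$,

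$$\mathbb E_0(l_y-1)^2=\mathrm e^{2y^2/\lambda}-1\le4y^2/\lambda.$$

By Minkowski's inequality, $Z=\int|l_y-1|\,d\bar\pi$ satisfies $\mathbb E_0Z^2\le16a^2/\lambda$.

Let $x=x(X)$ estimate $y$. We may assume $|x|\le b$. By symmetry, $\int(|y-x|-|y|)\,d\bar\pi\ge\frac34(|x|-a)_+$. Therefore

$$\mathbb E|y-x|-\bar\pi|y|\ge\mathbb E_0\big[\tfrac34(|x|-a)_+-|x|Z\big]\ge-\mathbb E_0[aZ+bZ^2/3]\ge-Cc_1\eta a.$$

The middle step uses $(Z-3/4)_+\le Z^2/3$. Apply this to both coordinates, and use $\Pi_\pm\ge\pi_\pm/(1+m_0)$ with $m_0\le Cc_1^2\eta$. Property 2 follows for small $c_1$.

*Step 4: property 3.* Let $f_z$ be the mass function of $X$, and put $z_*=(\lambda+n,\lambda+n)$. Then

$$\sum_x\frac{f_z(x)f_{z'}(x)}{f_{z_*}(x)}=\exp\frac{\langle z-z_*,z'-z_*\rangle}{\lambda+n}.$$

For $z,z'\in J^2$, the exponent is at most $18n$ in absolute value. Integrate against $\Pi_+-\Pi_-$ in both variables. The Taylor terms of order at most $100n$ vanish. By Cauchy–Schwarz, the squared $\ell_1$ distance between the two laws of $X$ is at most

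$$4\sum_{j>100n}(18n)^j/j!\le4\cdot2^{-100n}.$$

This proves property 3. ∎

We now assemble these pairs into an environment. Take $Q'$ queries and $h\le|O|/2$ disjoint pairs of observations at each query. Fix $s>0$ and put $\lambda=s/h$. Partition the $Q'h$ pairs into *blocks* of size at most $\varepsilon\eta\,\mathrm e^n$.

Give the blocks independent uniform signs $\sigma$. Given the signs, draw the values $z$ of the pairs independently from the corresponding $\Pi_\pm$. Normalize these values at each query to obtain $p$. Normalize the centers $z_\pm$ to obtain $p_\sigma$. Unpaired observations get mass zero.

**Lemma 6.** *Any predictor that sees at most $D$ observations at each of these queries satisfies*

$$\mathbb E[\mathrm{TV}(\hat p,p)-c\,\mathrm{TV}(p_\sigma,p)]\ge\Delta-Q'2^D\mathrm e^{-s/2},\qquad\Delta:=\frac{\eta a}{8\lambda}\asymp\min\Big\{\eta^2,\ \eta^{5/2}\Big(\sqrt{\frac h{sn}}+\frac h{sn}\Big)\Big\}.$$

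*For one query and one block, the laws of $D$ observations under the two signs are within $h\mathrm e^{-n}+2^{D+1}\mathrm e^{-s/2}$ in total variation.*

*Proof.* First give the predictor the Poisson counts of all pairs. Fix a pair. Given its sign, the other counts are independent of its values and its own counts. By property 3, their laws under the two signs share a common part of mass at least $1-\varepsilon\eta$. By property 2, the $\ell_1$ risk for this pair is at least $(1-\varepsilon\eta)(4-\eta-\varepsilon\eta)a$.

Replacing the unnormalized values by $2s\,p(\cdot\mid q)$ moves them by at most $\sum|z_1+z_2-2\lambda|$ in $\ell_1$, where the sum is over pairs. Property 1 therefore gives

$$4\lambda\,\mathbb E\,\mathrm{TV}(\hat p,p)\ge(4-\eta-6\varepsilon\eta)a,\qquad4\lambda\,\mathbb E\,\mathrm{TV}(p_\sigma,p)\le(2+2\varepsilon\eta)a.$$

The excess is thus at least $(1-10\varepsilon)\eta a/(4\lambda)=\Delta$.

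Given the values $z$, the total count at a query is Poisson with mean at least $s$. It is below $D$ with probability at most $2^D\mathrm e^{-s/2}$. Otherwise, listing the counted observations in random order supplies $D$ independent draws from $p(\cdot\mid q)$. Both claims follow from this coupling and property 3. ∎

### A.5 Proof of the Lower Bound

Libraries with fewer than $N$ members are padded with repetitions. We use $\beta(p)\le\mathrm{TV}(p_\sigma,p)$ throughout.

**The recognition error.** Put $h=\lfloor|O|/2\rfloor$ and $\ell=\min\{Qh,\lfloor\log_2N\rfloor\}$, so that $\ell\ge L/3$. Split the $Qh$ pairs into $\ell$ blocks of size at most $2Qh/\ell$. For $\sigma\in\{\pm1\}^\ell$, give each pair in block $j$ the masses $(1\pm\gamma\sigma_j)/(2h)$, where $\gamma\le1/2$. Take these kernels as the library, and let $p$ be one of them.

Flipping one sign changes the law of the context by $O(T\gamma^2/\ell)$ in KL divergence. Let $\gamma$ be a small multiple of $\min\{1,\sqrt{\ell/T}\}$. Then every test of a uniform sign fails with probability at least $1/4$. Summing over blocks, as in Assouad's lemma, gives $R_c\gtrsim\min\{1,\sqrt{L/T}\}$.

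For the revisit error, let $\eta>0$ and $\Lambda=\log(\mathrm e/\eta)$. Let $A_0$ be a large absolute constant.

**Frequent revisits: $\nu\ge m$.** Keep $h$ and $\ell$ as above. If $\ell\le Q$, split the queries into $\ell$ nearly equal *groups*, each forming one block. If $\ell>Q$, let each query be a group, and split it into $\lfloor\ell/Q\rfloor$ nearly equal blocks. There are at most $\ell$ blocks. Each block has at most $4Qh/\ell\le3\mathrm e^m$ pairs, and each group has at most $3\mathrm e^m$ queries.

Use the construction of Lemma 6 independently in each group, with

$$n=\lceil A_0\max\{m,\Lambda\}\rceil,\qquad D=\lceil A_0\max\{\nu,\Lambda\}\rceil,\qquad s=4D.$$

The condition on block sizes holds, and the library $\{p_\sigma\}$ has at most $N$ members.

Observations outside a group carry no information about it. The visit counts are independent of $p$, and each exceeds $D$ with probability at most $2^{-D}\mathrm e^\nu$. The excess always lies in $[-2,1]$. Conditioning on the visit counts, the expected excess in each group is therefore at least

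$$\Delta-3\mathrm e^m\big(2^D\mathrm e^{-2D}+3\cdot2^{-D}\mathrm e^\nu\big)\ge\Delta-12\mathrm e^{-D/2}.$$

Since $n\le D$, we have $\Delta\gtrsim\eta^{5/2}/D$ with a constant independent of $A_0$. Since $D\ge A_0\Lambda$, the last display is at least $\Delta/2$ for large $A_0$. Hence

$$R_c\gtrsim\Psi\Big(\sqrt{\max\{\nu,\Lambda\}\max\{m,\Lambda\}}\Big). \tag{11}$$

**Rare revisits: $\nu<m$.** A group may now contain far more than $\mathrm e^D$ queries, so we make the moments match exactly.

Let $D\ge A_0\Lambda$ be an integer. Apply Lemma 6 to one query and one block, with

$$n=s=10D,\qquad h=\min\{\lfloor|O|/2\rfloor,\lceil D^2/\eta\rceil\}.$$

Then $h\le\mathrm e^D\le\varepsilon\eta\,\mathrm e^n$ and $\Delta\gtrsim\Psi(D)\ge\eta^{5/2}/D$. Let $\Gamma_\pm$ be the two laws of $p$ on the simplex. The corresponding laws of $D$ observations are within $\mathrm e^{-4D}$.

Let $R$ be a polynomial of degree at most $D$ that is bounded by $1$ on the simplex. Let $H$ be the homogeneous polynomial of degree $D$ that equals $R$ there. By polarization, $R(p)$ is the expectation of

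$$\frac1{D!}\sum_{J\subseteq\{1,\dots,D\}}(-1)^{D-|J|}\,H\Big(\sum_{j\in J}\delta_{o_j}\Big)$$

under $D$ independent draws from $p$. This statistic is bounded by $2^DD^D/D!\le(2\mathrm e)^D$. Hence $|\int R\,d(\Gamma_+-\Gamma_-)|\le\mathrm e^{-2D}$.

Apply the Hahn–Banach correction from Step 2 of Lemma 5, now on the simplex and with weight $1$. It gives laws $\Gamma'_\pm$ within $\mathrm e^{-2D}$ of $\Gamma_\pm$ in total variation, with equal moments up to degree $D$. They have two properties.

- **(E1)** $D$ observations have exactly the same law under both signs.
- **(E2)** With a uniform sign, every predictor that sees at most $D$ observations has expected excess at least $\Delta-2^D\mathrm e^{-5D}-3\mathrm e^{-2D}\ge\Delta/2$.

Now take $D=\lceil A_0\max\{d,\Lambda\}\rceil$. Split the queries into $\min\{Q,\lfloor\log_2N\rfloor\}$ nearly equal groups, each of size at most $3\mathrm e^m$. Give the groups independent uniform signs. Given the signs, draw each $p(\cdot\mid q)$ independently from the corresponding $\Gamma'_\pm$. The library consists of the kernels of centers.

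With $y=\log(\mathrm em/\nu)$, we have $\mathrm e\nu/D\le\mathrm e^2y\,\mathrm e^{-y}/A_0\le\mathrm e^{-1-y/2}$. So the probability that some query in a given group has more than $D$ visits is at most

$$3\mathrm e^m(\mathrm e\nu/D)^D\le3\mathrm e^{m-D-A_0m/2}\le\mathrm e^{-D}.$$

Fix a query $q$, and condition on visit counts that are at most $D$ throughout its group. By (E1), the observations at all other queries are jointly independent of the group's sign, $p(\cdot\mid q)$ and the observations at $q$. Thus (E2) applies at $q$. Averaging over $q$ gives

$$R_c\ge\Delta/2-3\mathrm e^{-D}\gtrsim\Psi(\max\{d,\Lambda\}). \tag{12}$$

If $\min\{m,d\}\ge\Lambda$, the right sides of (11) and (12) equal $\Psi(d)$. In general they are at least $\Psi(d)$ times a positive constant depending only on $c$. Together with the bound for the recognition error, this completes the proof of Theorem 1. ∎

## B Proof of Theorem 2

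The hypotheses say that $Q\nu^{D+1}\ll\log N\ll Q\nu^D$. In particular, $\nu\to0$, $T\to\infty$ and $\log N\ll Q$.

**Upper limit.** Define $r(\iota)$ like $r_c(D)$, but with independence relaxed to $I(a;o_{1:D})\le\iota$. Then $0\le r(\iota)\le1$. We first show that $r(\iota)\to r_c(D)$ as $\iota\to0$.

Take nearly optimal pairs along a sequence $\iota\to0$. Round $a$ to a fixed finite $\delta$-net of the simplex. Rounding does not increase the mutual information, and it changes the objective by at most $2\delta$. By compactness, a subsequence of the laws of $(a,p)$ converges weakly.

Both the objective and the finite joint law of $(a,o_{1:D})$ are continuous under this convergence. The limit therefore satisfies the independence constraint. This gives $\limsup r(\iota)\le r_c(D)+2\delta$, and $\delta$ was arbitrary.

Now use the Bayesian reduction from Lemma 4. Equation (10) holds for every $D\ge1$. At query $q$, predict the distribution that minimizes the expected error given $W_q$. The conditional excess is at most $r$ evaluated at the conditional mutual information between $e$ and $o_{1:D}$.

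By (10), this information averages to at most $\iota=\log N/(QP_D)$. We have $\iota\to0$, because $P_D\sim(\nu/2)^D/D!$. Markov's inequality gives

$$R_c\le r(\sqrt\iota)+\sqrt\iota+\mathrm e^{-T/6}\to r_c(D).$$

**Lower limit.** Fix an admissible pair $(a,p)$ in which $a$ takes at most $k$ values, where $k\ge2$. Split the queries into $\ell=\lfloor\log N/\log k\rfloor$ nearly equal groups. Draw one copy of $a$ for each group. Then draw each $p(\cdot\mid q)$ independently from the conditional law given that copy. The possible assignments of $a$ to the groups form a library of size at most $N$.

Fix $q$. With probability at least $1-\nu-(2Q/\ell)\nu^{D+1}=1-o(1)$, the query $q$ is unvisited and no query in its group has more than $D$ visits. Given such visit counts, the context is independent of $p(\cdot\mid q)$. The expected excess at $q$ is therefore at least

$$\min_x\mathbb E\,\mathrm{TV}(x,p)-c\,\mathbb E\,\mathrm{TV}(a,p)-o(1).$$

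Averaging over $q$ and taking the supremum over admissible pairs gives $\liminf R_c\ge r_c(D)$.

**Size of the steps.** For an admissible pair, apply Lemma 2 to each coordinate, with label $a$ and class $\mathcal P_D$. Independence makes every $\xi$ zero. Thus $r_c(D)\lesssim\eta^{5/2}(\sqrt{|O|}/D+|O|/D^2)$ for $D\ge3$.

Independence also gives $\mathbb E[p\mid a]=\mathbb Ep$, so the argument for (7) yields $r_c(D)\le\eta^2/4$. Finally, (E1) and (E2) provide an admissible pair whose objective is at least a constant times $\Psi(D)$ whenever $D\ge A_0\Lambda$. ∎
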